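# Multi-gene Interval Querying: A Vanishing Gap to the Optimum for Positive Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DNA detection problem, $k$ labelled genes lie on a line of $N$ exons according to a known joint prior. A query names an interval, and its answer lists the genes inside. Li and Fan applied maximum information gain coding (MIGC) to the two-gene case and evaluated it by simulation. We give an algorithm with a guarantee against the true constrained optimum. For every fixed $k$ and every strictly positive prior given as a table, its expected number of queries is within $\varepsilon$ of the minimum. Its running time is a polynomial in the input length times $2^{O_k(\log^5(1/\varepsilon))}$, so a gap tending to zero is reached in polynomial time. For priors with zeros, the gap is at most $k+\varepsilon$. By comparison, MIGC can lose $\frac12\log N-5$ queries with three genes. We also prove two limits. Under the Exponential Time Hypothesis, the exponent 5 cannot be lowered below 2, already for two genes. For $k\ge3$ and priors with zeros, no algorithm attains gap $\varepsilon$ in $f(\varepsilon)$ times polynomial time, unless FPT = W[1].

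## I. Introduction

Identifying an unknown object with few questions is one of the oldest interpretations of source coding. If every question is allowed, the Twenty Questions game is solved by Huffman coding. If the questions must come from a prescribed set, finding the best decision tree is NP-hard [3], and even a factor $o(\log n)$ for $n$ objects is NP-hard to guarantee [4]. Near-optimal querying therefore has to use the structure of the constraints.

In this paper we consider a constraint that comes from locating genes. Zhang, Sun and Chen [2] studied one gene and interval queries, and asked for an efficient algorithm for several target exons. Li and Fan [1] introduced a version with two labelled genes, in which a query has four possible answers. They applied MIGC to it and compared the result with brute force on six exons. The optimality theorems in both papers assume unconstrained queries. They leave open how closely an efficient algorithm can approach the constrained optimum.

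We address this question for any fixed number of genes, with arbitrary dependence between their positions. The contributions are as follows.

(i) We propose Rounded State Coding (RSC). For strictly positive priors, it comes within $2^{-(\log N)^{1/5}}$ queries of the optimum in polynomial time. For arbitrary priors, it loses at most $k$ further queries (Theorem 1 and Corollary 1).

(ii) We show that MIGC has no comparable guarantee. With three genes and a positive prior, its gap can grow like $\frac12\log N$ (Proposition 1).

(iii) We show that two natural improvements of (i) are impossible under standard complexity assumptions. The running time cannot be polynomial in $1/\varepsilon$, even for two genes and positive priors (Theorem 2). For three or more genes, the positivity assumption cannot simply be dropped (Theorem 3).

Section II reviews earlier work. Section III defines the model and RSC, and proves near-optimality. Section IV discusses the three scenarios behind (ii) and (iii). Section V concludes. All logarithms have base 2.

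## II. Related Works

### A. Identification on a Line

Consider first a single target. With comparisons only, the candidates always form an interval, and dynamic programming finds an optimal tree [6]. Equality tests remove single points from the interval. The problem remains polynomial because there are structural rules about which points an optimal tree removes [7], [8]. Interval queries produce much more complicated candidate sets.

**Example 1.** Suppose that $t$ disjoint intervals are queried and none contains a gene. The candidate set of each gene may now have $t+1$ pieces, described by $2t$ endpoints. An optimal search can last $\Theta(\log N)$ rounds, so a direct dynamic program faces $N^{\Theta(\log N)}$ such sets.

### B. Greedy Coding and Entropy Bounds

MIGC [1] always asks a query whose answer has the largest entropy. Its binary case is the method of [2]. For general query sets, the guarantees for greedy rules are multiplicative and grow with the number of objects; see [5] and the references there.

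The closest bound for our problem is due to Dagan, Filmus, Gabizon and Moran [9]. They identify a vector of length $k$ with at most $H(p)+k$ coordinate comparisons and equality tests on average. Each such test can be made with one interval query. The entropy lower bound, however, is only $H(p)/k$, because an answer has $k$ bits.

Entropy alone cannot close this gap. If $N$ is a power of two, two independent uniform genes need $H(p)/2$ queries. Two genes that always coincide need at least $H(p)$. Our analysis therefore compares directly with an optimal tree.

## III. Rounded State Coding

In this section we define the problem, describe RSC and analyze it.

### A. Multi-gene Interval Query Problem

Let $[N]=\{1,\dots,N\}$ with $N\ge4$. A *placement* is a vector $x\in[N]^k$. The prior $p$ is given as a table of $N^k$ rational numbers. It is *positive* if no entry is zero.

**Definition 1.** A *query* is an interval $I\subseteq[N]$, possibly empty. Its *answer* on $x$ is $\{i:x_i\in I\}$. In a decision tree, each internal node holds a query and has a child for every answer. The *state* $S_v$ is the set of all placements that reach node $v$.

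Every state is a product $S_v=A_1(v)\times\dots\times A_k(v)$, where $A_i(v)$ consists of the positions that agree with the answers of gene $i$. For a product set $S$, let $S^{I,a}$ be the subset giving answer $a$ to $I$. The *pieces* of a set $A\subseteq[N]$ are its maximal subintervals. Its *hull* is the smallest interval containing it.

Call two sets *separated* if some interval contains one of them and misses the other. Looking at the first query where the answers differ gives two facts.

- **(P1)** If genes $i$ and $j$ have always answered alike, then $A_i(v)=A_j(v)$. Otherwise these sets are separated.
- **(P2)** If $u\ne v$ have the same depth, then $A_i(u)$ and $A_i(v)$ are separated for some $i$.

**Definition 2.** A tree is *identifying* if every leaf state contains at most one placement of positive probability. It is *certifying* if every leaf state contains at most one placement. The minimum expected depths of these two kinds of tree are $L^*(p)$ and $L^c(p)$.

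The problem of [1] is to attain $L^*(p)$. The two notions coincide for positive priors, and in general

$$L^*(p)\le L^c(p)\le L^*(p)+k. \tag{1}$$

Indeed, an identified placement $x$ is certified by the queries $\{x_1\},\dots,\{x_k\}$, and branches of probability zero can be completed at no cost.

Binary search on each gene certifies any placement with at most
$$F=k\lceil\log N\rceil$$
queries. Optimal trees exist, since queries that do not split the state can be deleted.

### B. Intuition

We want a short list of product sets that approximates the states of an unknown optimal tree. Three observations lead to one.

First, the states of an optimal tree rarely have many pieces. Creating many pieces requires many queries that almost surely find nothing. It is cheaper to skip such queries and check them later in batches.

Second, fill all gaps of each $A_i(v)$ except a largest one. The resulting set is described by only $4k$ endpoints. The enlarged states at one depth overlap little, so their total probability is only polylogarithmic in $N$. A coarse grid inside each enlarged state then describes the original state accurately enough.

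Third, rounding must not affect correctness, however small the probability of a placement. We ensure this by rounding with monotone maps of the line. The inverse image of an interval under such a map is again a legal query.

### C. The Algorithm

RSC has positive integer parameters $T,t,M$, which are chosen in Section III-D. Put $C=T+F$.

A *frame* is a product $B=\prod_i B_i$ in which each $B_i$ is a nonempty union of at most two intervals. Define
$$\mu_B(y)=\sum_{i=1}^k p(\{x\in B:x_i=y\}).$$
This measure on $[N]$ has total mass $kp(B)$.

We partition $[N]$ into intervals, called the *cells* of $B$. Scan from left to right. When adding a position would raise the current cell's mass above $p(B)/M$, close that cell, make the position a cell by itself, and start a new cell. This happens at most $kM$ times. Finally, cut at the boundaries of the sets $B_i$. The result has the following properties:

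- There are at most $2kM+4k+1$ cells.
- Every $B_i$, and its hull, is a union of cells.
- Every cell with more than one position has mass at most $p(B)/M$.

**Definition 3.** A *rounded state* is a product $\prod_i A_i'$ such that, for some frame $B$, every $A_i'$ is a nonempty union of cells of $B$ and has at most $t$ pieces.

Let $\mathcal S$ be the family of rounded states. It contains $[N]^k$ and can be listed directly. Counting frames and piece boundaries gives

$$|\mathcal S|\le N^{4k}(2kM+4k+2)^{2kt}. \tag{2}$$

**Definition 4.** Let $\varphi:[N]\to[N]$ be nondecreasing. A position $y$ is *faithful* for $\varphi$ if $\varphi^{-1}(y)=\{y\}$. For a product set $S$, put
$$\Delta(S,\varphi)=\sum_{i=1}^k p(\{x\in S:x_i\text{ is not faithful for }\varphi\}).$$
Let $\delta(S,S')$ be the minimum of $\Delta(S,\varphi)$ over nondecreasing maps that send $S$ into $S'$ coordinatewise. It is $\infty$ if there is no such map.

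For nonempty $S=\prod A_i$ and $S'=\prod A'_i$, the constraint says that $\varphi(y)\in A_i'$ whenever $y\in A_i$. Whether $y$ is faithful depends only on $\varphi(y-1),\varphi(y),\varphi(y+1)$. Hence a left-to-right dynamic program finds $\delta(S,S')$ and a minimizing map in polynomial time.

For $S'\in\mathcal S$ and $0\le d\le T$, set $V_d(S')=0$ if $|S'|=1$. Otherwise set $V_0(S')=\infty$ and, for $d\ge1$,

$$V_d(S')=p(S')+\min_I\sum_a U_{d-1}\big((S')^{I,a}\big), \tag{3}$$

where $U_d(\emptyset)=0$ and

$$U_d(S)=\min\Big\{Fp(S),\ \min_{S''\in\mathcal S}\big[C\,\delta(S,S'')+V_d(S'')\big]\Big\}. \tag{4}$$

RSC computes these values and stores the minimizers. The search maintains a triple $(S',d,\Phi)$, initially $([N]^k,T,\mathrm{id})$, and repeats the following steps.

1. If $|S'|=1$, stop.
2. Take the minimizing interval $I$ in (3), and ask $\Phi^{-1}(I)$. Let $a$ be the answer and put $S=(S')^{I,a}$.
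3. If $U_{d-1}(S)=Fp(S)$, stop. Otherwise take the minimizing $S''$ and its map $\varphi$, and continue with $(S'',d-1,\varphi\circ\Phi)$.

After stopping, it runs binary search if more than one placement is consistent with the answers.

The map $\Phi$ is always nondecreasing, so every query is an interval. Only triples with finite $V_d(S')$ are visited, so the loop asks at most $T$ queries. Thus RSC gives a certifying tree of depth at most $C$. Running the search on all placements writes this tree out explicitly.

### D. Near-optimality

**Theorem 1.** *Fix $k$. Given any prior $p$ and $0<\varepsilon\le1/2$, RSC with suitable parameters constructs a certifying tree of expected depth at most $L^c(p)+\varepsilon$. Its running time is*
$$n^{O(1)}\,2^{O_k(\log^5(1/\varepsilon))},$$
*where $n$ is the input length and the degree of the polynomial is an absolute constant.*

**Corollary 1.** *Fix $k$ and let $\varepsilon_N=2^{-(\log N)^{1/5}}$. In polynomial time, RSC attains expected depth at most $L^*(p)+\varepsilon_N$ for positive priors, and at most $L^*(p)+k+\varepsilon_N$ for all priors.*

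The corollary follows from Theorem 1 and (1).

**Remark 1.** The sharper bound also holds when the support is exactly the set of placements with distinct coordinates. Consider a leaf containing just one such placement. No two genes have answered alike, since they could be exchanged. By (P1), the sets $A_i$ are then disjoint, so the whole state lies in the support. The state is therefore a single placement, and $L^*=L^c$.

We prove Theorem 1 through five lemmas. The first shows that the dynamic program bounds the real cost.

**Lemma 1.** *The expected depth of RSC is at most $V_T([N]^k)$.*

*Proof.* By induction, every placement $x$ consistent with the answers satisfies $\Phi(x)\in S'$. This uses the fact that the answer of $x$ to $\Phi^{-1}(I)$ equals the answer of $\Phi(x)$ to $I$.

Expand $V_T([N]^k)$ along the stored minimizers. It takes the form $\sum_xp(x)c(x)$, where $c(x)$ is a sum of nonnegative charges:

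- A term $p(S')$ charges 1 to each member of $S'$.
- A term $Fp(S)$ charges $F$ to each member of $S$.
- A term $C\Delta(S,\varphi)$ charges at least $C$ to each member of $S$ with an unfaithful coordinate.

Follow the search on $x$. As long as its coordinates are faithful for every map used, we have $\Phi^{-1}(x_i)=\{x_i\}$ for all $i$. So $x$ itself lies in the current sets $S'$ and $S$. If a coordinate is ever unfaithful, the first such step gives $c(x)\ge C$, which pays for the whole search.

Otherwise every query in the loop is charged to $x$. A stop in step 3 also charges $F$, which pays for binary search. At a stop in step 1 we have $S'=\{x\}$. Every consistent $x'$ then satisfies $\Phi(x')=x$, so $x'=x$ and no further query is needed. In all cases $c(x)$ is at least the depth of $x$. ∎

Now fix an optimal certifying tree $\mathcal T$ in which every query splits its state. Its subtree at any node of positive probability is optimal for that state and the conditional prior. In particular, the expected remaining depth there is at most $F$. Put

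$$s=\lceil\sqrt F\rceil,\qquad \kappa=k\lceil\log(2s+1)\rceil,\qquad q=\frac1{2(s+\kappa)}.$$

An internal node of positive probability is *quiet* if its answer is nonempty with conditional probability at most $q$.

**Lemma 2.** *Starting from any node of $\mathcal T$ of positive probability, the expected number of quiet nodes visited is at most $2\kappa(s+1)$.*

*Proof.* We build a competing strategy that works in phases. Each phase starts at a node on the true path and walks down $\mathcal T$ for $s$ steps, or until it meets a leaf. At a quiet node it skips the query and assumes the empty answer. At other nodes it asks the query.

The boundaries of the skipped intervals divide $[N]$ into at most $2s+1$ segments. At the end of the phase, binary search finds the segment of every gene with at most $\kappa$ queries. This determines all the skipped answers.

If they are all empty, the next phase starts where the walk ended. Otherwise the first wrong assumption was made at a node on the true path, and the next phase starts at its true child. The strategy eventually determines every answer on the true path, so it certifies the placement.

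Let the remaining true path have length $\ell$. Let it contain $Q$ quiet nodes, of which $W$ have nonempty answers. Exactly $W$ phases make a wrong assumption, and each wastes at most $s$ queries off the true path. There are at most $\ell/s+1+W$ phases. The total number of queries is therefore at most
$$\ell-Q+sW+\kappa(\ell/s+1+W).$$

By optimality, its expectation is at least $\mathbb E\ell$. Also $\mathbb EW\le q\,\mathbb EQ$ and $\mathbb E\ell\le F\le s^2$. Hence
$$\mathbb EQ\le(s+\kappa)q\,\mathbb EQ+\kappa(s+1)=\tfrac12\mathbb EQ+\kappa(s+1).\qquad∎$$

For an integer $\lambda\ge1$, set

$$m=2\kappa(s+1)+k/q,\qquad t=2m\lambda,\qquad T=2F\lambda. \tag{5}$$

These are integers. A node with nonempty state is *good* if its depth is less than $T$ and every $A_i(v)$ has at most $t$ pieces. Other nodes with nonempty state are *bad*.

**Lemma 3.** *The search in $\mathcal T$ meets a bad node with probability at most $(kT+1)2^{-\lambda}$.*

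*Proof.* By Markov's inequality, the search continues for $2F$ more steps from any node of positive probability with probability at most $1/2$. So it reaches depth $T$ with probability at most $2^{-\lambda}$.

Fix a gene $i$. Call a query $I$ at node $u$ *inner* if $\emptyset\ne I\subseteq A_i(u)$. Other queries cannot increase the number of pieces of $A_i$. An inner query that misses gene $i$ adds at most one piece. An inner query that finds gene $i$ leaves exactly one piece.

Start at a node $v$ of positive probability. Consider the inner queries up to and including the first one that finds gene $i$, or up to the end of the search. Let $Z_v$ be the number of them that miss gene $i$.

At most $k$ of these queries have nonempty answers. To see this, suppose one finds gene $j$ and misses gene $i$. Then $A_j$ meets $A_i$, so by (P1) the two genes have answered alike until now. This can happen only once for each $j\ne i$.

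Each query that is not quiet has a nonempty answer with conditional probability greater than $q$. So the expected number of such queries in our list is at most $k/q$. Together with Lemma 2, this gives $\mathbb EZ_v\le m$, and thus $\Pr(Z_v\ge2m)\le1/2$. Restarting after every $2m$ counted queries gives
$$\Pr(Z_v\ge t)\le2^{-\lambda}.$$

Suppose $A_i$ has more than $t$ pieces at some depth at most $T$. Let $v$ be the node just after the last inner query that found gene $i$, or the root if there was none. Then $Z_v\ge t$, and $v$ has depth less than $T$. A union bound over this depth and over $i$ completes the proof. ∎

The *gaps* of a nonempty set $A$ are the pieces of $\mathrm{hull}(A)\setminus A$. Let $\hat A$ be the hull with its leftmost largest gap removed, or the whole hull if there is no gap. Then $\hat S_v=\prod_i\hat A_i(v)$ is a frame. The next proof adapts the size-doubling idea of heavy-path decompositions [10].

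**Lemma 4.** *Let $\Gamma=(\lfloor\log N\rfloor+2)^k$. For the nodes with nonempty state at any one depth,*
$$\sum_vp(\hat S_v)\le\Gamma.$$

*Proof.* For $y\in\hat A$, let $g(y,A)$ be the length of the gap containing $y$, with $g(y,A)=0$ if $y\in A$. Define the *class* of $(y,A)$ as $\lfloor\log g(y,A)\rfloor$, or as $-1$ if $g(y,A)=0$. There are at most $\lfloor\log N\rfloor+2$ classes.

Suppose an interval contains $A$ and misses $A'$, and let $y\in\hat A\cap\hat A'$. The hull of $A$ contains $y$ and misses $A'$. It therefore lies in the gap of $A'$ containing $y$. If $y$ lies in a gap of $A$, then the removed gap of $A$ is a different gap and is at least as long. Consequently
$$g(y,A')\ge|\mathrm{hull}(A)|\ge\max\{1,\,2g(y,A)\},$$
and the two classes differ.

Fix a placement $z$. To each node $v$ at the given depth with $z\in\hat S_v$, assign the vector of classes of $(z_i,A_i(v))$. By (P2), different nodes receive different vectors. So $z$ belongs to at most $\Gamma$ of the sets $\hat S_v$. Summing with weights $p(z)$ proves the lemma. ∎

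**Lemma 5.** *For every good node $v$, there are a rounded state $S'_v$ and a nondecreasing map $\varphi_v$ such that*
$$S_v\subseteq S_v'\subseteq\hat S_v,\qquad \varphi_v(S_v')\subseteq S_v,\qquad \Delta(S'_v,\varphi_v)\le\frac{2kt}{M}\,p(\hat S_v).$$

*Proof.* Use the cells of the frame $B=\hat S_v$. Let $A_i'$ be the union of the cells that meet $A_i=A_i(v)$. It has at most $t$ pieces and lies in $\hat A_i$. Set $S_v'=\prod_iA_i'$.

All sets $A_i$ that meet a given cell are equal. Indeed, by (P1), two unequal sets can be named $A_i,A_j$ so that the hull of $A_i$ misses $A_j$. That hull is also the hull of $B_i$, so it is a union of cells.

Call a cell *mixed* if it meets some $A_i$ without being contained in it. On such a cell, let $\varphi_v$ be constant, with value a point of $A_i$ in the cell. Elsewhere let $\varphi_v$ be the identity. This map is nondecreasing. By the preceding paragraph, it sends every $A_j'$ into $A_j$.

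Every position outside the mixed cells is faithful. Each mixed cell straddles a boundary of a piece of some $A_i$, so there are at most $2kt$ mixed cells. Each has more than one position, so its $\mu_B$-mass is at most $p(B)/M$. Since $S'_v\subseteq B$, the bound follows. ∎

*Proof of Theorem 1.* For a good node $v$ of depth $j$, write
$$V(v)=V_{T-j}(S_v'),\qquad \Delta_v=\Delta(S_v',\varphi_v).$$
If $v$ is a leaf, then $\hat S_v=S_v$ is a single placement, so $V(v)=0$.

Let $v$ be internal, with query $I_v$ and children $v_a$. Use the interval $I=\varphi_v^{-1}(I_v)$ in (3), and put $P_a=(S_v')^{I,a}$. The map $\varphi_v$ sends $P_a$ into $S_{v_a}$. In particular, $P_a$ is empty whenever $S_{v_a}$ is.

A placement with only faithful coordinates is fixed by $\varphi_v$. Hence
$$p(S'_v)\le p(S_v)+\Delta_v,\qquad p(P_a)\le p(S_{v_a})+\Delta(P_a,\varphi_v).$$

If $v_a$ is good, then $\varphi_v$ sends $P_a$ into $S'_{v_a}$, and (4) gives
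$$U_{T-j-1}(P_a)\le C\Delta(P_a,\varphi_v)+V(v_a).$$
If $v_a$ is bad, the first option in (4) gives
$$U_{T-j-1}(P_a)\le C\Delta(P_a,\varphi_v)+Fp(S_{v_a}).$$
Since $\sum_a\Delta(P_a,\varphi_v)=\Delta_v$, we obtain

$$V(v)\le p(S_v)+(C+1)\Delta_v+\sum_{v_a\text{ good}}V(v_a)+F\sum_{v_a\text{ bad}}p(S_{v_a}).$$

Apply this inequality recursively from the root, stopping at leaves and at the first bad nodes. The sum of $p(S_v)$ over all internal nodes of $\mathcal T$ is $L^c(p)$. Lemmas 3–5 therefore give

$$V_T([N]^k)\le L^c(p)+F(kT+1)2^{-\lambda}+\frac{2kt(C+1)T\Gamma}{M}. \tag{6}$$

Choose the least $\lambda$ for which the second term is at most $\varepsilon/2$. Then take $M=\lceil4kt(C+1)T\Gamma/\varepsilon\rceil$. Lemma 1 and (6) give the claimed expected depth.

It remains to bound the running time. Our choices satisfy
$$\lambda,\ \log M=O_k(\log(F/\varepsilon)),\qquad t=O_k\big(\sqrt F\,\log F\,\log(F/\varepsilon)\big).$$
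Thus the bound in (2) is $N^{4k}2^{\beta}$ with
$$\beta=O_k\big(\sqrt F\,\log F\,\log^2(F/\varepsilon)\big).$$

If $\log(1/\varepsilon)\le(\log N)^{1/5}$, then $\beta=O_k((\log N)^{9/10}\log\log N)\le\log N+O_k(1)$. Otherwise $\log N<\log^5(1/\varepsilon)$, and $\beta=O_k(\log^5(1/\varepsilon))$.

Recurrences (3) and (4) use $O(T2^kN^2|\mathcal S|^2)$ evaluations of $\delta$, each polynomial in $n\ge N^k$. Every finite table entry is at most $F+1$ and is an integer combination of the input probabilities, so it has polynomial bit length. This gives the stated running time. ∎

## IV. Discussion of Three Scenarios

In this section we compare RSC with MIGC and then examine how far Theorem 1 can be improved.

### A. MIGC with Three Genes

**Proposition 1.** *For $k=3$ and infinitely many $N$, there is a positive prior on which MIGC uses at least $L^*(p)+\frac12\log N-5$ queries on average, however ties are broken.*

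*Proof.* First let the genes be independent and uniform on consecutive intervals of lengths $2^h$, $2^h$ and $4^h-1$. Then $\log N\le2h+1$. A query has two ends, so it splits the candidates of at most two genes. It gains two bits exactly when it halves both candidate sets.

The third gene has an odd number of candidates. MIGC therefore spends its first $h$ queries on the first two genes and learns nothing about the third. It then needs at least $\log(4^h-1)\ge2h-1$ further queries on average.

A better strategy bisects the third gene together with the first for $h$ rounds, and together with the second for $h$ more. By (1), $L^c\le2h+3$. The difference is at least $h-4$.

Now mix in a sufficiently small multiple of the uniform prior. There are finitely many states and queries, so all strict comparisons of information gain at the original states of positive probability persist. The bound on the difference decreases by less than $1/2$, and the new prior is positive. ∎

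### B. High Accuracy with Two Genes

The Exponential Time Hypothesis (ETH) [11] implies that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

**Theorem 2.** *Assume ETH. For two genes, no algorithm running in time $N^{o(\log N)}$ always finds an identifying tree of expected depth at most $L^*(p)+1/(16N^2)$. This holds even for priors given by positive integer weights bounded by a polynomial in $N$.*

In particular, the exact optimum cannot be found in polynomial time, and the last factor in Theorem 1 cannot be $2^{o(\log^2(1/\varepsilon))}$.

*Proof.* Take a 3-CNF formula with $\nu$ variables and no repeated clauses. We use the standard device of grouping variables into $b=\lceil\sqrt\nu\rceil$ blocks of size $b$, adding unused variables if necessary (compare [12]). Each block has $R=2^b$ assignments, numbered $1,\dots,R$.

Let $g$ be least such that $2^g-1$ is at least $b+2$ plus the number of clauses. Let $E$ be the least power of two that is at least $12bR$. Put
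$$N=2^{b+g+1}E=2^{O(\sqrt\nu)},\qquad Z=4R.$$

**The line.** From left to right, the line consists of
$$\text{reserve},\ \text{post }0,\ \text{gadget }1,\ \text{post }1,\ \dots,\ \text{gadget }b,\ \text{post }b,\ \text{padding}.$$
The reserve has $4bR$ positions, each post has two, and gadget $j$ has $N/2^j+Z-2$. The padding has the remaining $N/2^b-(8bR+2)$ positions.

The first $Z$ and last $Z$ positions of a gadget are its two *margins*, and the rest is its *core*. Number each margin from left to right by offsets $1,\dots,Z$. Offsets $4u-3$ and $4u-2$ carry the label $u\in[R]$. The other offsets have no label.

A *window* of gadget $j$ is a subinterval of length $N/2^j$. If it starts at offset $o$, it covers the core and both copies of offsets $o$ and $o+1$. It covers exactly one copy of every other offset. Offsets $o$ and $o+1$ carry at most one distinct label, and we say that the window *selects* that assignment of block $j$.

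**The weights.** Write placements as $(x,y)$, and call the placements with a fixed $y$ a *row*. We use the following rows, with distinct values of $y$ among the last $2^g-1$ positions. In these rows every weight $w(x,y)$ is 2, except as stated.

- The *base row* has no exceptions.
- Each post has a row in which that post has weights $4,4$ and the first four reserve positions have weight 1.
- Each clause has a row in which all cores have weight 1. A margin position in gadget $j$ has weight 4 if its label is an assignment of block $j$ that satisfies the clause. If there are $\alpha$ such pairs of a block and an assignment, the first $4(\alpha-1)$ reserve positions have weight 1. Note that $1\le\alpha\le bR$.

All other rows have weight zero for now.

Consider a certifying tree with depths $\ell(x,y)$. Call $\sigma(x,y)=2N\,2^{-\ell(x,y)}$ the *size* of a placement. Within one row, the answers of the first gene form a binary prefix code. Kraft's inequality gives $\sum_x\sigma(x,y)\le2N$.

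For $w\in\{1,2,4\}$, the expression $w\ell+2N2^{-\ell}$ is minimized over integers $\ell$ exactly when the size is $w$ or $2w$. Hence the weighted cost is at least the integer
$$K=\sum_{\text{used rows }y}\Big(\sum_x\min_\ell\big[w(x,y)\ell+2N2^{-\ell}\big]-2N\Big).$$
Equality holds exactly when every used row satisfies

$$\sigma(x,y)\in\{w(x,y),2w(x,y)\}\ \text{ for all }x,\qquad \sum_x\sigma(x,y)=2N. \tag{7}$$

We show that (7) can be attained if and only if the formula is satisfiable.

**From a tree to an assignment.** Assume (7). In each used row the prefix code is complete, so each branch at depth $j$ carries total size $2N/2^j$. The base row and post rows have total weight $2N$, so $\sigma=w$ in those rows.

We claim that, along the path of empty answers, query $j$ is a window of gadget $j$ for all $j\le b$. Suppose this holds for the earlier queries. Let $A$ be the line with those windows removed, and let $I$ be query $j$. Every used row reaches this node.

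The base row gives $|I\cap A|=|A\setminus I|=N/2^j$. Comparing a post row with the base row gives
$$2\,|I\cap\text{post}|=|I\cap\{1,2,3,4\}|.$$
Thus $I$ meets either all posts or none. If it meets all of them, it contains every gadget. Then $|A\setminus I|<N/2^b$, which is impossible.

So $I$ lies within one gadget, the reserve or the padding. Of these, only gadget $j$ has at least $N/2^j$ positions in $A$. This proves the claim.

Call the $N/2^b$ positions outside these $b$ windows the *remainder*. In a clause row, let $h$ be the number of offsets of weight 4 that are covered twice, summed over the gadgets. The weight of the remainder is

$$\frac{2N}{2^b}+2(2\alpha-h)-4(\alpha-1)=\frac{2N}{2^b}+4-2h. \tag{8}$$

It cannot exceed the total size $2N/2^b$, so $h\ge2$. Some selected assignment therefore satisfies the clause. Assigning the other blocks arbitrarily gives a satisfying assignment of the formula.

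**From an assignment to a tree.** Given a satisfying assignment, use in each gadget the window starting at offset $4u-3$, where $u$ is the assignment of its block. Ask these windows in order until one contains $x$ or all have been asked. We describe the search for the used rows. Other branches are completed arbitrarily.

The candidate set of $x$ is now a window or the remainder. Halve it by cardinality with a suffix query.

If $x$ is in the right half of the remainder, both genes are confined to the same interval of padding, whose length is a power of two. Bisect them simultaneously. While their intervals coincide, ask one half. Once they differ, ask the interval between the two midpoints. This certifies the placement with size 2, as (7) requires.

In every other case, all candidates for $y$ are now to the right of all candidates for $x$. One query can therefore make an independent comparison on each gene. Use $g$ more queries to halve the candidates for $x$ and to certify $y$ by binary search. The $2^g$ alternatives for $y$ are the last $2^g-1$ positions and "further left."

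Now $x$ lies in a part with $E'\ge E$ positions, where $E'$ is a power of two. It remains to assign sizes in $\{w,2w\}$ that sum to $2E'$ and can be realized by comparisons. There are three cases.

1. If all weights in the part are at most 2, give every position size 2.
2. Suppose the part is at one end of a window in a clause row, with $i\le Z\le E'/3$ margin positions. Give those positions size 4. Give the $2i$ core positions farthest from them size 1, and the rest size 2. The sizes are monotone powers of two with sum $2E'$. Such a sequence can be halved exactly and recursively by comparisons [9, Lemma 2.1].
3. Otherwise the part consists of the leftmost $E$ positions of the remainder, which include all its positions outside the padding. In a post row take $\sigma=w$. In a clause row, $h$ is even and $2\le h\le2\alpha$. Take $\sigma=w$, except that the last $2h-4$ reserve positions of weight 1 get size 2. By (8), the sum is $2E$. In both kinds of row, the sizes split into $E/2$ consecutive groups of the forms $(1,1,1,1)$, $(2,2)$ and $(4)$. Use balanced search among the groups and then within a group.

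This tree satisfies (7).

**Making the prior positive.** Multiply all weights by $2N^4$, and give weight 1 to each placement that had weight zero. The total weight is at most $8N^6$. Deleting queries that do not split the state makes all depths at most $N^2$.

The optimal weighted cost is therefore at most $2N^4K+N^4$ if the formula is satisfiable. Otherwise it is at least $2N^4K+2N^4$. An error of $1/(16N^2)$ in expected depth is at most $N^4/2$ in weighted cost. The assumed algorithm would thus decide satisfiability in time $N^{o(\log N)}=2^{o(\nu)}$. ∎

### C. Priors with Zeros

When the prior has zeros, a search may stop before it certifies the placement. Exploiting this accurately is hard. We use the W[1]-completeness of Clique [13]: unless FPT = W[1], the existence of an $h$-clique cannot be decided in $f(h)$ times polynomial time for any computable $f$.

**Theorem 3.** *Fix $k\ge3$ and allow zeros in the prior. Unless FPT = W[1], there is no computable $f$ for which an identifying tree of expected depth at most $L^*(p)+\varepsilon$ can always be found in time $f(\varepsilon)n^{O(1)}$.*

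*Proof.* It suffices to treat $k=3$, since further genes can copy the third. Take a graph with at least one edge and an integer $h\ge2$. Following the vertex and edge selection scheme of [14], create a gadget for each $i\in[h]$, whose options are the vertices. Also create a gadget for each pair $i<i'$, whose options are the ordered edges. There are $b=h+\binom h2$ gadgets, placed disjointly on the line.

A gadget with $R$ options occupies $[c-R,c+R]$. Option $u\in[R]$ is represented by the window $[c-R+u,c+u-1]$. The two positions just outside a window are its *flanks*. Every other window of the gadget contains one of these flanks.

The support consists of the following placements.

- Each gadget has a *guard* $(c,c,c)$ and *decoys* $(y,y+R,c)$ for $c-R\le y\le c$.
- There is a final guard $(z,z,z)$, where $z$ lies outside all gadgets.
- For each pair $i<i'$ and ordered edge $(u,u')$, there are four *checks*. Their first two coordinates are the flanks of this edge's window in gadget $(i,i')$. The third is an endpoint of the window of $u$ in gadget $i$, or of the window of $u'$ in gadget $i'$.

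Number the gadgets $1,\dots,b$, and call the final guard number $b+1$. The *target depth* of guard $j$ is $\min\{j,b\}$.

If the graph has an $h$-clique, ask the corresponding windows in order. Guard $j\le b$ is the only supported placement for which query $j$ finds all three genes. Every decoy and every check gives a nonempty answer to some window. So every guard is identified at its target depth. Binary search identifies the other placements by depth $b+F$.

Conversely, suppose guards $1,\dots,j$ have depth at most their targets, where $j\le b$. We show by induction that their depths equal their targets, and that query $j$ on the path of empty answers lies inside a window of gadget $j$.

Guard $j$ and its decoys reach that query $I$, so $I$ must separate the guard from every decoy. If $c\notin I$, the two extreme decoys force $c-R,c+R\in I$, a contradiction. So $c\in I$. If $|I|>R$, then $I$ contains all coordinates of some decoy, which is also impossible. Hence $I$ lies inside a window.

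If this holds for all $j\le b$, the final guard has depth at least $b$. Suppose its depth is exactly $b$. Then every check gives a nonempty answer to one of these queries. Let the query in gadget $(i,i')$ lie inside the window of $(u,u')$. It misses both flanks, so the four checks force the queries in gadgets $i$ and $i'$ to be exactly the windows of $u$ and $u'$. Thus the vertex gadgets select an $h$-clique.

Now let $\theta=1/(4b)$ and give guard $j$ weight $\theta^j$. Divide a total weight of $\theta^{b+1}/(4(b+F))$ equally among the decoys and checks. The sum of all weights is less than 1. Put $K=\sum_j\min\{j,b\}\theta^j$.

With a clique, the optimal weighted cost is at most $K+\theta^{b+1}/4$. Without one, every identifying tree has a first guard $j$ that exceeds its target. Its weighted cost is then at least
$$K+\theta^j-b\sum_{i>j}\theta^i\ge K+\theta^{b+1}/2.$$
Accuracy $\varepsilon=\theta^{b+1}/8$ distinguishes the two cases, and it depends only on $h$. ∎

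## V. Conclusion

We studied DNA detection with a fixed number of labelled genes and an arbitrary joint prior. For positive priors, RSC approaches the constrained optimum within a vanishing number of queries in polynomial time, while MIGC can lose $\Omega(\log N)$ queries with three genes. For priors with zeros, RSC loses at most $k+o(1)$ queries. The polynomial in its running time has a large degree, so RSC is a theoretical guarantee and not yet a practical replacement for MIGC.

Two questions remain open. Under ETH, the best exponent of $\log(1/\varepsilon)$ in Theorem 1 for two genes lies between 2 and 5. For priors with zeros, Theorem 3 does not exclude a gap of $\varepsilon$ in polynomial time whose degree depends on $\varepsilon$.
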